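# Verifying Model Invariants: Primality of Polynomial Ideals Is EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Schofield and Bonner (2015) show that samplers for latent multinomial models can fail unless their moves form a Markov basis, and point to the lack of a simple test for this property. For moves that span the lattice kernel, such a test decides whether a binomial ideal is prime. We consider the same question for arbitrary polynomials, where the known bounds were coNP-hardness and membership in EXPSPACE. We prove that deciding whether given integer polynomials generate a prime ideal over $\mathbb C$ is EXPSPACE-complete, and that deciding whether they generate a radical ideal is EXPSPACE-hard. Both results hold for polynomials of degree at most two whose zero set is known to be irreducible. It is also EXPSPACE-complete to decide whether given relations among the expected counts of a latent Poisson log-linear model generate all such relations. The hard ideals are not binomial. Markov bases are provably easier to verify: for a nonnegative configuration matrix with no zero column, the test lies in the second level of the polynomial hierarchy.

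## 1 Introduction

Counts from capture-recapture studies are often recorded only after they have been corrupted or aggregated. The latent multinomial model of Link et al. (2010) describes such data by
$$y=Ax,\tag{1}$$
where $x$ is a vector of latent counts and $A$ is a known configuration matrix. Inference proceeds by a random walk on the nonnegative integer solutions of (1). Schofield and Bonner (2015) showed that this walk can converge to the wrong distribution when its moves are not a Markov basis. They also observed that no simple procedure was available for checking a proposed set of moves.

By the theorem of Diaconis and Sturmfels (1998), this check is a question about ideals. The moves form a Markov basis exactly when their binomials generate all polynomial relations among the monomials defined by the columns of $A$. If the moves span the lattice kernel of $A$, this holds exactly when the binomials generate a prime ideal.

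The same question arises a second time in the model. If the latent counts are Poisson with log-linear means, then each latent mean is a monomial in the parameters $\theta$. The expected value $\varphi(\theta)$ of $y$ is therefore a vector of polynomials with nonnegative coefficients. The polynomial relations among these expected counts are the *invariants* of the model, and they form a prime ideal $I(\varphi)$. A generating set for $I(\varphi)$ is the algebraic counterpart of a Markov basis for a model whose cells have been merged.

Our focus is on the cost of checking that a list of relations is complete. Behind it is a basic problem of computer algebra: decide whether given polynomials generate a prime ideal. Ideal membership has long been known to require exponential space (Mayr and Meyer, 1982), but much less has been known about primality. Garg, Oliveira and Saxena (2025) review the problem, recording coNP-hardness as the lower bound and EXPSPACE as the upper bound. Assuming the generalized Riemann hypothesis, they place it in the third level of the polynomial hierarchy when the ideal is promised to be radical, or equidimensional and Cohen–Macaulay. Irreducibility of the zero set can be decided in polynomial space (Bürgisser and Scheiblechner, 2007). Prime ideals may need generators of doubly exponential degree (Chistov, 2009; McCullough and Peeva, 2018). This makes their generators long to write down, but gives no lower bound for checking a short list. For toric ideals, Cifuentes and Onn (2019) prove that several related computations are NP-hard.

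We close the gap by proving that primality is EXPSPACE-complete. Section 2 introduces the algebra, and Section 3 states the results. Section 4 shows that Markov bases are an easier special case, and Section 5 shows that latent log-linear models have the full difficulty. The main construction is in the supplementary materials.

## 2 Introduction to relations and complexes

Let $R$ be a polynomial ring over $\mathbb Q$. A *short complex* $F$ is a pair of matrices over $R$,
$$F_2\xrightarrow{\ d_2\ }F_1\xrightarrow{\ d_1\ }F_0,\qquad d_1d_2=0,$$
where the $F_i$ are free modules of finite rank. The columns of $d_2$ are linear relations among the columns of $d_1$. The module
$$H(F)=\ker d_1/\operatorname{im}d_2$$
measures the relations that are missing from this list. It is zero exactly when the list is complete.

As an example, take $R=\mathbb Q[a,b]$ and
$$d_1=\begin{pmatrix}a&b\end{pmatrix},\qquad d_2=\begin{pmatrix}ab&b^2\\-a^2&-ab\end{pmatrix}.\tag{2}$$
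The kernel of $d_1$ is generated by $(b,-a)'$. The list contains the products of this vector with $a$ and with $b$, but not the vector itself. Thus $H(F)$ has dimension one over $\mathbb Q$.

We will often enlarge $R$ by new variables. An $R$-module is then regarded as a module over the larger ring on which the new variables act as zero.

Polynomials are given as lists of terms with binary coefficients. EXPSPACE is the class of problems decidable in space $2^{N^{O(1)}}$ on inputs of length $N$. Hardness always refers to polynomial-time many-one reductions.

The hardness of ideal membership does not transfer directly to primality. Membership in a prime ideal is a question about its zero set and can be decided in polynomial space. The ideals of Mayr and Meyer (1982), in contrast, have embedded components whatever the outcome of the computation they encode. We need a construction in which a computation of doubly exponential length leaves no missing relation at all, unless it accepts.

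## 3 Primality and Exponential Space

For a polynomial map $\varphi$, let $I(\varphi)$ be the ideal of rational polynomials $g$ with $g\circ\varphi=0$. It is prime, and remains prime over $\mathbb C$. We have the following theorem.

**Theorem 1.** *Suppose that $\mathcal L$ is a language in EXPSPACE. Then there is a polynomial-time algorithm that turns a word $w$ into a polynomial map $\varphi$ with nonnegative integer coefficients, and a list of integer polynomials of degree at most two generating an ideal $I\subseteq I(\varphi)$, such that:*

*(i) if $w\notin\mathcal L$, then $I=I(\varphi)$;*

*(ii) if $w\in\mathcal L$, then $I(\varphi)/I$ has dimension one over $\mathbb Q$, and $I(\varphi)^2\subseteq I$.*

In both cases the list defines the correct irreducible variety. In the second case a single relation is missing, and $I$ is not radical.

**Corollary 1.** *For ideals given by integer polynomials, the following problems are EXPSPACE-complete:*

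*(a) deciding whether the ideal is prime over $\mathbb C$;*

*(b) deciding whether it equals $I(\varphi)$, for a given polynomial map $\varphi$ with nonnegative integer coefficients.*

*Deciding whether the ideal is radical, or prime over $\mathbb Q$, is EXPSPACE-hard. All four hardness statements hold for generators of degree at most two with an irreducible zero set.*

By the space hierarchy theorem, there is an $\epsilon>0$ such that every algorithm for these problems uses space at least $2^{N^\epsilon}$ for infinitely many input lengths $N$. No complexity assumption is needed for this conclusion.

Theorem 1 is deduced in Section 5 from the corresponding result for linear relations.

**Theorem 2.** *Suppose that $\mathcal L$ is a language in EXPSPACE. Then there is a polynomial-time algorithm that turns a word $w$ into a short complex $F$, with entries of degree at most two, such that $H(F)=0$ if $w\notin\mathcal L$ and $\dim_{\mathbb Q}H(F)=1$ if $w\in\mathcal L$.*

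The proofs of Theorem 2 and Corollary 1 are in the supplementary materials. We start from a short complex of doubly exponential size whose basis consists of the configurations of a counter machine. We then shrink it in steps that leave $H(F)$ unchanged.

The main device stores a counter in a module with one generator over two new variables. Many counters can be stored together, and yet each basis element needed to compute $H$ mentions at most twelve of them (Lemma 1). We can therefore split each counter into two digits without increasing the number of counters that appear in a basis element. This replaces the range of the counters by its square root (Lemma 2). After polynomially many such steps the counters have constant range. The matrices are still exponentially large, but they are now chains of small factors, and a last use of the device makes them polynomial in size (Lemma 3).

Repeated squaring with reused counters goes back to Lipton (1976) and Mayr and Meyer (1982). Our contribution is a form of it that introduces no unwanted relations.

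## 4 Example: Markov Bases

Let $A$ be a nonnegative integer matrix with no zero column, and let $\mathcal F_y$ be the fiber of nonnegative integer solutions of (1). A finite set $\mathcal B\subset\ker_{\mathbb Z}(A)$ is a Markov basis if steps in $\pm\mathcal B$ connect every fiber.

**Proposition 1.** *For such matrices, deciding whether a given set $\mathcal B$ is a Markov basis is in $\Pi_2^p$.*

The proof uses the known description of minimal Markov bases by points with disjoint supports (Takemura and Aoki, 2004; Charalambous, Katsabekis and Thoma, 2007).

*Proof.* We claim that $\mathcal B$ fails exactly when there are a set $J$ of coordinates and nonzero points $u,v$ in one fiber $\mathcal F_y$ such that:

1. $u$ is supported in $J$ and $v$ in its complement;
2. every point of $\mathcal F_y$ is supported in $J$ or in its complement;
3. no $b\in\pm\mathcal B$ has $Ab^+=y$ with $b^+$ supported in $J$ and $b^-$ in its complement.

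Here $b^+$ and $b^-$ are the positive and negative parts of $b$. If these conditions hold, no step leaves the points supported in $J$, so $u$ and $v$ are not connected.

Conversely, choose a disconnected fiber for which the sum of the entries of $y$ is least. Two of its points that share a positive coordinate are connected, as we see by subtracting one from that coordinate. Let $J$ be the union of the supports in one component, and take $u$ inside this component and $v$ outside it. Conditions 1–3 follow.

The vector $u-v$ is not a sum $g+h$ of two nonzero kernel vectors with compatible signs. Otherwise $g^-+h^+$ would be a point of the fiber sharing a coordinate with both $u$ and $v$. Hence $u-v$ is in the Graver basis, whose elements have polynomial bit length (Sturmfels, 1996, Chapter 4). All points of $\mathcal F_y$ then have polynomial bit length. Failure is thus expressed by one existential quantifier followed by one universal quantifier. ∎

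Since $\Pi_2^p\subseteq\mathrm{PSPACE}\subsetneq\mathrm{EXPSPACE}$, the problems in Corollary 1 cannot be reduced in polynomial time to checking a Markov basis.

## 5 Example: Latent Log-Linear Models

Next we turn a short complex into a model, proving Theorem 1 from Theorem 2. The construction adapts the Rees-like algebras of McCullough and Peeva (2018) to modules.

Let $F$ be the complex of Theorem 2, over $R=\mathbb Q[z]$, with denominators cleared. Write $d_1=d^+-d^-$, where both matrices have nonnegative coefficients. Replace the two differentials by
$$(v,v')\mapsto(d^+v+v',\ d^-v+v'),\qquad u\mapsto(d_2u,\ -d^+d_2u).$$
The projection $(v,v')\mapsto v$ identifies the new kernel and image with the old ones. We may therefore assume that $d_1$ has nonnegative coefficients.

Introduce a parameter $t_i$ for each row of $d_1$. The coordinates of $\varphi$ are the variables $z$ themselves, together with
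$$Y_j\mapsto\sum_i(d_1)_{ij}\,t_i,\qquad U_\mu\mapsto t^\mu\quad(|\mu|=2\text{ or }3).$$
These are the expected counts of a model (1) that has one latent cell for each monomial that occurs. Grade $R[Y,U]$ by degree in $t$. Let $I$ be generated by:

1. the forms $\sum_j(d_2)_{jk}Y_j$, one for each column $k$ of $d_2$;
2. for each $j$ and each variable $G$ among the $Y$ and $U$, the difference between $Y_jG$ and an $R$-linear combination of monomials in $U$ with the same image;
3. the differences of monomials in $U$ that have the same image and degree at most six in $t$.

There are polynomially many generators, and all lie in $I(\varphi)$. For example (2), the expected counts are $(a,b,at,bt,t^2,t^3)$, and the relation missing from $I$ is $bY_1-aY_2$.

We compute $R[Y,U]/I$ one degree at a time. In degree zero it is $R$. In degree one it is $F_1/\operatorname{im}d_2$, and the kernel of its map to $R[t]$ is $H(F)$.

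In degree at least two, the relations of the second kind remove every factor $Y_j$. Those of the third kind replace two cubic factors $U_\mu$ by three quadratic ones, until at most one cubic factor remains. They also exchange a variable $t_i$ in one factor with a variable in another. Any two monomials in $U$ with the same image are therefore equal modulo $I$. Hence the map to $R[t]$ is injective in these degrees.

It follows that $I(\varphi)/I\cong H(F)$, concentrated in degree one. Its square lies in degree two and so vanishes.

Finally, the generators have bounded ordinary degree. We reduce this degree to two by adding coordinates for products of existing coordinates, each with its defining quadratic equation. This leaves the quotient ring unchanged and keeps the coefficients of $\varphi$ nonnegative. Theorem 1 follows. ∎

## 6 Discussion

Gröbner bases can be computed in exponential space (Kühnle and Mayr, 1996). Our results show that, in the worst case, checking a short proposed list of invariants requires exponential space too. The difficulty remains when the list is known to define the right variety and to miss at most one relation.

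The results also explain the promises in Garg, Oliveira and Saxena (2025). Both of their classes exclude embedded components. In Theorem 1 the nilradical has dimension at most one, so allowing a single embedded point already makes the problem EXPSPACE-complete.

There are limits to what we have shown. The constants in the reduction are very large, and the models are constructed for the proof, so the theorem does not predict running times for a particular capture-recapture study. Our ideals are neither binomial nor homogeneous in the standard grading. We have not determined the exact complexity of the Markov basis test, and for radicality we prove only the lower bound.

## Supplementary Materials

We use standard homological algebra (Weibel, 1994), including long exact sequences, the Künneth formula over $\mathbb Q$, and Koszul and bar resolutions. Differentials lower degree by one, and total complexes have the usual signs. We repeatedly use the fact that a finitely filtered complex has no homology in a given degree if none of its successive quotients does. Write $[e]=\{0,\dots,e-1\}$. Unmarked tensor products are over $\mathbb Q$.

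### A Storing counters

Consider $K\ge2$ *registers*, where register $k$ takes values in $[e_k]$. Let $X_k$ be the vector space with basis $[e_k]$. Let $V_k$ have as basis the nonempty intervals $[i,j]\subseteq[e_k]$. Two new variables act on $V_k$ by
$$a_k[i,j]=[i+1,j],\qquad b_k[i,j]=[i,j-1],$$
where an empty interval means zero. These operators commute. The full interval generates $V_k$, and the singletons span a copy of $X_k$ on which both variables act as zero. Put $S=\mathbb Q[a_1,b_1,\dots,a_K,b_K]$.

A *block* $W$ declares each register to be *idle*, *read* or *stored*. We identify it with the tensor product of the $X_k$ over its non-idle registers. Its *lift* $\widehat W$ is the $S$-module obtained by replacing $X_k$ with $V_k$ for each stored register. The variables of the other registers act as zero.

An $R$-linear map $R\otimes W\to R\otimes W'$ is *local* if:

- every register that is idle or stored in $W$ has the same status in $W'$;
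- the map has the form $f\otimes\mathrm{id}$, with the identity acting on the registers stored in $W$.

Thus $f$ acts on the read registers, each of which may remain read or become stored or idle. A local map lifts to an $(R\otimes S)$-linear map. The lift is the identity on the $V_k$ stored in $W$, and uses $X_k\subseteq V_k$ for newly stored registers. Lifting preserves sums and compositions.

Each block may also carry, for each pair $\alpha$ of registers, a *condition* on the values in the non-idle registers of $\alpha$. A basis element of $\widehat W$ *passes* $\alpha$ if those registers hold single values satisfying the condition. The elements that pass $\alpha$ span a submodule $\widehat W_\alpha$. The intersection
$$W^\circ=\bigcap_\alpha\widehat W_\alpha$$
is the subspace of $W$ spanned by the assignments that satisfy all conditions. A local map *respects the conditions* if its lift sends $\widehat W_\alpha$ into $R\otimes\widehat W'_\alpha$ for every $\alpha$. This is automatic if all conditions are vacuous.

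**Lemma 1.** *Suppose that $C$ is a short complex whose terms are direct sums of modules $R\otimes W$, that (i) each block reads at most four registers, and that (ii) each nonzero component of the differential is local and respects the conditions. Let $C^\circ$ be the subcomplex formed by the $R\otimes W^\circ$. Then the short complex $C'$ over $R\otimes S$ constructed below satisfies $H(C')\cong H(C^\circ)$.*

*Proof.* We make three replacements, each preserving homology in degree one.

*Step 1: imposing the conditions.* For a set $\Gamma$ of pairs, put
$$\widehat W_\Gamma=\widehat W\Big/\sum_{\alpha\in\Gamma}\widehat W_\alpha .$$
Its basis consists of the elements that fail every pair in $\Gamma$. The quotient maps, with alternating signs, give a complex
$$\widehat W\longrightarrow\bigoplus_{|\Gamma|=1}\widehat W_\Gamma\longrightarrow\bigoplus_{|\Gamma|=2}\widehat W_\Gamma\tag{3}$$
in degrees $0,-1,-2$. It is functorial for the components of $C$ and contains $W^\circ$ as a subcomplex.

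Over $\mathbb Q$, the complex (3) splits according to the basis of $\widehat W$. An element that fails exactly the pairs in $\Phi$ contributes one copy of $\mathbb Q$ for each $\Gamma\subseteq\Phi$ with $|\Gamma|\le2$. If $\Phi$ is nonempty, this is a truncation of the exact augmented cochain complex of a simplex. Hence the quotient of (3) by $W^\circ$ has homology only in degree $-2$.

Apply (3) to each block of $C$, and let $C^{(1)}$ be the total complex. Since $C$ lies in degrees $0,1,2$, the quotient $C^{(1)}/C^\circ$ has homology only in degrees at most zero. Therefore $H_1(C^{(1)})\cong H(C^\circ)$.

*Step 2: making the modules free.* For a finite-dimensional $S$-module $M$, let
$$\mathcal K(M)=S\otimes M\otimes\bigwedge(\xi_{a_1},\xi_{b_1},\dots,\xi_{a_K},\xi_{b_K})$$
be the Koszul complex of the operators $z\otimes1-1\otimes z$, where $z$ ranges over the variables of $S$. This is a free resolution of $M$, functorial in $M$. Replace each $\widehat W_\Gamma$ by $\mathcal K(\widehat W_\Gamma)$. The resulting total complex $C^{(2)}$ has the same homology as $C^{(1)}$.

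*Step 3: discarding most of the basis.* In a basis element of $\mathcal K(\widehat W_\Gamma)$ over $S$, call register $k$ *quiet* if neither $\xi_{a_k}$ nor $\xi_{b_k}$ occurs, and $k$ is either idle or stored with its full interval. Otherwise call it *active*.

No differential makes a quiet register active. Local maps change only read registers, the maps in (3) change no contents, and the Koszul differential changes only registers that carry a $\xi$. The basis elements with at most twelve active registers therefore span a subcomplex $C^{(3)}\subseteq C^{(2)}$.

To study the quotient, fix $W$ and $\Gamma$. Let $U$ be the set of registers that are read in $W$ or occur in $\Gamma$, so that $|U|\le8$. Then
$$\widehat W_\Gamma=M_U\otimes\bigotimes_{k\notin U}M_k,$$
where each $M_k$ is $\mathbb Q$ or $V_k$. The Koszul complex factors in the same way, with each factor using its own variables. For $k\notin U$, the quiet part of the $k$th factor is a copy of $\mathbb Q[a_k,b_k]$ in degree zero. It maps onto $M_k$. The quotient $\overline{\mathcal K}_k$ by this part thus has homology only in positive degrees.

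Filter the part of $C^{(2)}/C^{(3)}$ belonging to $(W,\Gamma)$ by the number of active registers outside $U$. The successive quotients split according to the set $J$ of those registers. The summand for $J$ is a tensor product of:

- the quotient of $\mathcal K(M_U)$ by the span of the elements with at most $12-|J|$ active registers;
- the complexes $\overline{\mathcal K}_k$ for $k\in J$;
- polynomial rings in degree zero.

The first factor vanishes unless $|J|\ge5$. By the Künneth formula, every summand has homology only in degrees at least five. Adding the degree in (3) and the degree in $C$ shows that $C^{(2)}/C^{(3)}$ has homology only in degrees at least three.

Thus $H_1(C^{(3)})\cong H_1(C^{(2)})$. Let $C'$ be the part of $C^{(3)}$ in degrees $0,1,2$. ∎

A basis element of $C'$ is specified by a block, a set $\Gamma$, and the states of at most twelve active registers. If $e=\max_k e_k$, the rank of $C'$ is at most
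$$(\text{number of blocks})\cdot K^4\,(1+4Ke^2)^{12}.\tag{4}$$
Its matrices are read off directly from those of $C$, the conditions and the operators on intervals.

### B Taking a square root

Let $x\in[e]^c$ and $r\ge0$. List in increasing order the elements of $[e]$ within distance $r$ of one of $0,e-1,x_1,\dots,x_c$:
$$0=u_1<\dots<u_m=e-1 .$$
The *$r$-shape* of $x$ records $m$, the position of each $x_j$ in this list, and which differences $u_{j+1}-u_j$ equal one.

For a shape $s$, let $Z_s$ be the set of increasing lists with these endpoints whose successive differences are one, or at least two, as $s$ prescribes. The map $x\mapsto u$ is a bijection from the tuples of shape $s$ to $Z_s$. Indeed, the neighborhood of each entry lies within one run of consecutive integers, and lists in $Z_s$ differ only by translations of the interior runs. If $c\le48$ and $r\le2$, then $m\le250$, and the same shapes occur for every $e\ge500$.

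A *term map* is a map on tuples in which each output coordinate is one of $0$, $e-1$, $x_j$, $x_j+1$ or $x_j-1$. Let $\mathfrak F$ be the finite set of symbols of the following two kinds, where $\tau,\tau'$ are $0$-shapes of $24$-tuples. Each symbol $f$ defines an operator $\omega_f$ on the vector space with basis $[e]^{24}$.

- A *vertex* is $f=(i,\tau)$ with $i\in\{0,1,2\}$. Here $\omega_f$ is the coordinate projection onto the tuples of shape $\tau$.
- An *arrow* is $f=(i,\tau,t,\tau')$ with $i\in\{1,2\}$ and $t$ a term map. Here $\omega_f$ sends $x$ to $t(x)$ if $x$ has shape $\tau$ and $t(x)$ lies in $[e]^{24}$ and has shape $\tau'$. Otherwise it sends $x$ to zero.

A *description* consists of a finite set $P$, some of whose elements are assigned a vertex, and $P\times P$ matrices $M_f$ over $R$. For a vertex, $M_f$ is the coordinate projection onto the elements assigned to it. For an arrow, $M_f$ is supported on the columns assigned $(i,\tau)$ and the rows assigned $(i-1,\tau')$.

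At *scale* $e$, a description defines $F_i$ as the image of $\sum_\tau M_{(i,\tau)}\otimes\omega_{(i,\tau)}$, and defines
$$d_i=\sum_{f=(i,\tau,t,\tau')}M_f\otimes\omega_f .$$
In other words, $F_i$ has a basis of pairs $(p,x)$, where $p$ is assigned $(i,\tau)$ and $x$ has shape $\tau$. The differentials act on $x$ by term maps.

**Lemma 2.** *There are a finite set $T$ and $T\times T$ matrices $N_{f,f'}$, for $f,f'\in\mathfrak F$, whose entries are integer polynomials of degree at most one in $504$ new variables, with the following property. Suppose that $e\ge500$ and that $(M_f)$ describes a short complex $F$ at scale $e^2$. Then*
$$M'_{f'}=\sum_{f\in\mathfrak F}M_f\otimes N_{f,f'}\tag{5}$$
*describes a short complex $F'$ at scale $e$, and $H(F')\cong H(F)$.*

The set $T$ and the matrices $N_{f,f'}$ do not depend on $e$, $R$ or the description.

*Proof. Step 1: splitting into digits.* Write each coordinate of $x\in[e^2]^{24}$ as two digits in base $e$, giving $\tilde x\in[e]^{48}$. The $0$-shape of $\tilde x$ determines the $0$-shape of $x$. It also determines all carries and borrows. On each such shape, a term map of $x$ is therefore either out of range or a term map of $\tilde x$.

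Split the basis of $F_i$ according to $p$ and the $i$-shape $s$ of $\tilde x$. This writes $F_i$ as a direct sum of free modules with bases $Z_s$, indexed by pairs $(p,s)$.

Every output of a term map is within distance one of an input or an endpoint. The list for the output at radius $i-1$ is therefore a sublist of the list for the input at radius $i$. The shape $s$ determines whether the output is in range, its shape $s'$, and the positions of this sublist. Hence each component of the differential is an $R$-linear combination of maps
$$\iota^*:Z_s\to Z_{s'},\qquad u\mapsto(u_{\iota(1)},\dots,u_{\iota(m')}),$$
where $\iota$ is increasing and retains the first and last positions.

Distinct injections select distinct sublists of any $u\in Z_s$, and $Z_s$ is nonempty. So $d_1d_2=0$ implies a formal identity: between any two summands, the coefficients of all composites equal to a given injection sum to zero. We may consequently replace the maps $\iota^*$ by any construction that is functorial in $\iota$, and still have a complex.

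*Step 2: placing the lists in registers.* Take $K=252$ registers with values in $[e]$, and let $X$ have basis $[e]$. Let $\Delta$ be the simplicial chain complex of the simplex whose vertices are the registers. Its basis consists of the nonempty sets $J$ of registers, in degree $|J|-1$. Let $E$ be the complex
$$X\longrightarrow X\oplus\mathbb Q\ast,\qquad \bar v\mapsto v-\ast,$$
in degrees one and zero, where bars mark basis elements of degree one. Both complexes have an augmentation to $\mathbb Q$ that sends each basis element of degree zero to one. These augmentations induce isomorphisms on homology.

For a shape $s$ of length $m$, let $Q(s)\subseteq\Delta^{\otimes m}\otimes E^{\otimes K}$ be spanned by the elements
$$(J_1,\dots,J_m;\ y_1,\dots,y_K)$$
in which the $J_j$ are disjoint and $y_k$ is an unbarred value whenever $k\in\bigcup_jJ_j$. This is a subcomplex. We think of $J_j$ as the set of registers holding the $j$th entry of the list.

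Fixing the $J_j$ and the kind of each $y_k$ gives a block. A register is idle if $y_k=\ast$. It is read if $y_k$ is barred or if it belongs to a $J_j$ with at least two elements. Otherwise it is stored. The differential is local, and a block of degree at most two reads at most four registers.

Impose the following conditions on each pair of registers, whenever they apply:

- two registers in the same $J_j$ hold equal values;
- if $k\in J_j$, $l\in J_{j'}$ and $j<j'$, then $y_l-y_k=1$ when $s$ makes positions $j,j'$ consecutive integers, and $y_l-y_k\ge2$ otherwise;
- a register in $J_1$ holds $0$, and a register in $J_m$ holds $e-1$.

Together these say that, for some $u\in Z_s$, every register in $J_j$ holds $u_j$. The differential respects the conditions, since it only removes registers from the $J_j$ or changes registers outside them.

The subcomplex $Q(s)^\circ$ splits according to $u\in Z_s$. For fixed $u$, apply the augmentation to every factor $E$. This maps the summand to the subcomplex of $\Delta^{\otimes m}$ spanned by disjoint sets. Filtering by $\sum_j|J_j|$ shows that the map induces an isomorphism on homology, because each unused register contributes a full copy of $E$.

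The target is the cellular chain complex of the $m$-fold deleted product of a simplex with $K$ vertices. For $K\ge m+2$, this space is $(K-m-1)$-connected (Bárány, Shlosman and Szűcs, 1981, Lemma 1). Since $m\le250$, we obtain
$$H_0(Q(s)^\circ)=\mathbb Q^{Z_s},\qquad H_1(Q(s)^\circ)=0.\tag{6}$$

For a sublist map $\iota^*$, define $Q(s)\to Q(s')$ by applying the augmentation to the factors $\Delta$ at the omitted positions. These chain maps are functorial in $\iota$. Their nonzero components change neither the contents nor the status of any register, and only drop conditions. Under (6) they induce $\iota^*$.

By Step 1, replacing each summand of $F$ by $R\otimes Q(s)$ gives a double complex. Let $C$ be its total complex in degrees $0,1,2$. By (6), $H(C^\circ)\cong H(F)$. Lemma 1 applies to $C$ and gives a short complex $F'=C'$ with $H(F')\cong H(F)$, using $2K=504$ new variables.

*Step 3: describing the result.* A basis element of $F'$ consists of $p$, a discrete label, and the contents of at most twelve active registers. The label records the vertex assigned to $p$, the shape $s$, the block, the set $\Gamma$, the factors $\xi$ and the set of active registers. It ranges over a fixed finite set. Each active register holds at most two numbers, so we can pad the contents with zeros to a tuple in $[e]^{24}$.

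For a fixed label, the permitted tuples form a union of $0$-shapes. Indeed, the $0$-shape determines whether an interval is nonempty, a singleton or full. It also determines whether a pair passes its condition, since the conditions involve only order, equality, adjacency and the endpoints. Let $T$ consist of the pairs of a label and a permitted $0$-shape. An element of $P\times T$ is left unassigned unless its label records the vertex assigned to its element of $P$.

On each $0$-shape, every summand of the new differential copies, drops or rearranges numbers, inserts zeros, or changes an endpoint of an interval by one. The result is zero if it is not a permitted tuple. These operations are term maps, specified independently of $e$.

Finally, there are two sources of components. A component induced by an arrow $f$ of the old description is $M_f$ tensored with a fixed matrix on $T$. Every other component leaves $p$ unchanged, and so is a vertex matrix $M_f$ tensored with a fixed matrix on $T$. The new vertex projections have this second form as well. The new variables enter only through the Koszul differential, with degree one. This gives (5). ∎

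### C Compressing a chain of matrices

Let $R=\mathbb Q[z_1,\dots,z_n]$, where the $z_t$ are disjoint, possibly empty, lists of variables. Let $U=U_1\otimes\dots\otimes U_n$, where the $U_t$ are finite-dimensional spaces with given bases. An operator on $R\otimes U$ is a *chain of width $D$* if it is given as
$$\sum_{f_1,\dots,f_{n-1}\in[D]}N_1[0,f_1]\otimes N_2[f_1,f_2]\otimes\dots\otimes N_n[f_{n-1},0].$$
Here each $N_t[f,f']$ is a matrix on $U_t$ whose entries are integer polynomials of degree at most one in $z_t$. A sum of chains is a chain whose width is at most the sum of their widths.

**Lemma 3.** *Suppose that $d_1$ and $d_2$ are chains with $d_1d_2=0$. Then, in time polynomial in the total size of their factors, we can construct a short complex $F'$ with entries of degree at most two and $H(F')\cong\ker d_1/\operatorname{im}d_2$.*

*Proof.* Let $D$ bound both widths, and put $\mathcal E_t=\operatorname{End}(U_t)\otimes\mathbb Q[z_t]$. Let $d_{i,t}[f]\in\mathcal E_1\otimes\dots\otimes\mathcal E_t$ be the chain for $d_i$ stopped after $t$ factors, with last index $f$.

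Let $\Lambda_t$ consist of the upper triangular $3\times3$ matrices, with rows and columns indexed by $0,1,2$, such that:

- the diagonal entries are rational scalars;
- the $(0,1)$ entry is in the rational span of the $d_{1,t}[f]$;
- the $(1,2)$ entry is in the rational span of the $d_{2,t}[f]$;
- the $(0,2)$ entry is in the rational span of the products $d_{1,t}[f]\,d_{2,t}[f']$.

This is a $\mathbb Q$-algebra of dimension at most $3+2D+D^2$. Let $\Lambda_0$ be the algebra of all rational upper triangular $3\times3$ matrices. Expanding the last factor gives a unital inclusion
$$\Lambda_t\subseteq\Lambda_{t-1}\otimes\mathcal E_t.\tag{7}$$

We compute these spans one factor at a time, in the spirit of Raz and Shpilka (2005). Use the inner product for which matrix units times monomials are orthonormal. It is multiplicative over tensor factors. The Gram matrix of each spanning set above is therefore obtained by multiplying $t$ explicit integer matrices of order at most $D^4$, and its entries have polynomial bit length. From it we select a basis among the spanning elements and express the others in that basis. This gives the multiplication tables and the inclusions (7) in polynomial time.

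Put $X_0=\mathbb Q^3$ and $X_t=\Lambda_{t-1}\otimes U_t$. Extend the algebras to $R$, and write $B_t=R\otimes X_t$. The module $B_0$ is a left $\Lambda_0$-module. For $t\ge1$, (7) makes $B_t$ a $(\Lambda_t,\Lambda_{t-1})$-bimodule that is free on the right. By induction,
$$B_n\otimes_{\Lambda_{n-1}}\cdots\otimes_{\Lambda_0}B_0=(R\otimes U)^3,\tag{8}$$
with the natural action of $\Lambda_n$.

Let $\varepsilon_0,\varepsilon_1,\varepsilon_2$ be the diagonal idempotents. Left multiplication by $d_2$ in position $(1,2)$, and by $d_1$ in position $(0,1)$, gives a complex of projective right modules
$$\varepsilon_2\Lambda_n\longrightarrow\varepsilon_1\Lambda_n\longrightarrow\varepsilon_0\Lambda_n .$$
Its tensor product over $\Lambda_n$ with (8) is the complex defined by $d_1,d_2$.

Replace each tensor product over an algebra $\Lambda_t$ by its two-sided bar complex over $R$, working from the right. Each left factor is projective, so homology is unchanged. With the algebras again written over $\mathbb Q$, the terms of the resulting complex are
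$$R\otimes\varepsilon_i\Lambda_n\otimes\Lambda_n^{\otimes m_n}\otimes X_n\otimes\Lambda_{n-1}^{\otimes m_{n-1}}\otimes\dots\otimes\Lambda_0^{\otimes m_0}\otimes X_0,$$
in degree $i+\sum_tm_t$. Keep degrees $0,1,2$, and expand the algebra factors, including $\varepsilon_i\Lambda_n$, in their bases. This gives polynomially many copies of $R\otimes X_n\otimes\dots\otimes X_0$.

Regard each copy as a block with registers $X_0,\dots,X_n$. Register $t$ is read if $m_t+m_{t-1}>0$, where $m_{-1}=0$, and is stored otherwise. At most four registers are read.

The differential either acts on $\varepsilon_i\Lambda_n$ or multiplies one algebra factor into a neighbor. It changes only read registers and never increases an $m_t$, so it is local. Its entries have degree at most two by (7). Apply Lemma 1 with vacuous conditions. By (4), the resulting complex has polynomial size and can be written down in polynomial time. ∎

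### D Proof of Theorem 2

A Turing machine using space $s$ can be simulated by a machine with three counters bounded by $2^{O(s)}$, using increments, decrements and zero tests (Fischer, Meyer and Rosenberg, 1968). The input can be loaded by the program itself, and a halting run repeats no configuration.

From $w$ we can therefore compute, in polynomial time, a deterministic counter machine and an integer $n$ polynomial in $|w|$ with the following property. Started with zero counters, the machine halts in fewer than $e_n-1$ steps, where
$$e_j=2^{2^{j+4}},$$
and it accepts exactly when $w\in\mathcal L$.

Add a fourth counter as a clock, and restrict all four counters to $[e_n]$. Define a partial map $\psi$ on configurations as follows.

- In a nonhalting state, perform one instruction and increase the clock. The map is undefined if a counter leaves its range.
- In an accepting state, return to the initial configuration, with all counters zero.
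- In a rejecting state, the map is undefined.

Because of the clock, every cycle of $\psi$ passes through the initial configuration. Thus $\psi$ has one cycle if $w\in\mathcal L$ and none otherwise.

Extend $\psi$ linearly to the rational vector space on the configurations, sending a configuration to zero where $\psi$ is undefined. A fixed vector lies in the image of every power of $\psi$, so it is supported on the cycles, and it is constant on each cycle. Hence $\dim\ker(1-\psi)$ is the number of cycles.

Let $F_1=F_0$ be this vector space, let $F_2=0$, and put $d_1=1-\psi$. Pad the counters with twenty zeros. On each state and $0$-shape, $\psi$ is given by a term map or is zero. This complex therefore has a description $(M_f)$ over $\mathbb Q$ at scale $e_n$, with integer entries and an index set $P$ of polynomial size.

Apply Lemma 2 a total of $n$ times, with fresh variables each time. This is possible because $e_j=e_{j-1}^2$ and $e_0=2^{16}$. We reach a complex at the constant scale $e_0$ with the same $H$. We do not expand its matrices. By (5), its differentials are the chains
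$$d_i=\sum_{f_0,\dots,f_n}M_{f_0}\otimes N^{(1)}_{f_0,f_1}\otimes\dots\otimes N^{(n)}_{f_{n-1},f_n}\otimes\omega_{f_n},$$
where $f_n$ ranges over the arrows with first entry $i$, and the superscripts identify the sets of variables. These chains have constant width. Their first factor has polynomial size and all the others have constant size.

The terms of this complex are coordinate summands of the space on which the chains act. The projection $\Pi$ onto the middle term is also a chain, obtained by letting $f_n$ range over the vertices $(1,\tau)$. On two copies of the whole space, define
$$\tilde d_1=\begin{pmatrix}d_1&0\\0&1\end{pmatrix},\qquad \tilde d_2=\begin{pmatrix}d_2&1-\Pi\\0&0\end{pmatrix}.$$
These are chains of constant width with one further factor $\mathbb Q^2$. Since $d_1=d_1\Pi$ and $d_2=\Pi d_2$, their product is zero and $\ker\tilde d_1/\operatorname{im}\tilde d_2\cong H$.

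Lemma 3 now produces, in polynomial time, an explicit short complex whose module $H$ is isomorphic to $\ker(1-\psi)$. ∎

### E Proof of Corollary 1

All the hardness statements follow from Theorem 1, because EXPSPACE is closed under complement.

For the upper bounds we use the theorem that reduced Gröbner bases over $\mathbb Q$, including those for elimination orders, can be computed in exponential work space (Kühnle and Mayr, 1996). Two outputs can be compared within the same bound by recomputing their symbols as needed. For (b), the ideal $I(\varphi)$ is obtained by eliminating $\theta$ from the equations $y=\varphi(\theta)$. We compare its reduced basis with that of the given ideal.

The upper bound in (a) is known (see Garg, Oliveira and Saxena, 2025), and we include a short argument. First decide in polynomial space whether the complex zero set of $I$ is nonempty and irreducible (Bürgisser and Scheiblechner, 2007). If it is, find its codimension $r$ from a Gröbner basis. Then $I$ is prime over $\mathbb C$ exactly when
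$$I:h^\infty=I$$
for some $r\times r$ minor $h$ of the Jacobian matrix of the generators.

Indeed, a prime ideal in characteristic zero is generically smooth, so some such minor lies outside it and satisfies the equality. Conversely, the equality embeds the quotient ring in its localization at $h$. That localization is reduced by the Jacobian criterion, so $I$ is radical and hence prime.

Each minor has an arithmetic circuit of polynomial size. The saturation is computed by adding equations for this circuit and for an inverse of $h$, and eliminating the added variables. Trying the minors one at a time uses exponential space. ∎
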